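# A Short Proof of the Additive-One Guarantee for Adversarial Procurement

Claude

*Autonomous unpublished manuscript*

## Abstract

A blockchain that buys validity proofs from untrusted provers risks both paying for too many proofs and receiving none. Bahrani, Neuder, and Weinberg model this trade-off with unit proving costs, nonnegative payments, and a bounded number of Byzantine provers. Their main theorem says that one leader, backed by a committee whose members deliver with a common probability, comes within the cost of one proof of the optimal worst-case loss.

We give a short, self-contained proof of this theorem, including the uniformity of the committee. Payments come from a pot that rolls over from prover to prover and always has mean one in equilibrium. The committee comes from rounding a single number up and applying Bernoulli's inequality. No characterization of minimizers and no binomial calculation is needed.

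## 1 Introduction

Checking a cryptographic proof is far cheaper than producing it. Blockchains can therefore hand the production of proofs to a few specialists and keep verification open to everyone. Soundness stops these specialists from certifying a false statement, but it does not make them do the work.

**Buying proofs from untrusted provers.** Bahrani, Neuder, and Weinberg [2] treat this as a mechanism design problem. The protocol announces payments and an equilibrium. An adversary then takes over some of the provers, and may withhold their proofs to halt the chain or submit them to raise the bill.

**Leaders and committees.** The mechanism recommended in [2] asks one *leader* to deliver with certainty and each of $k$ *backups* to deliver with the same probability $q\in(0,1)$. The main theorem of that paper [2, Thm. 3.11] says that this restriction raises the worst-case loss by at most the cost of one proof. The argument there has three stages. It promotes one prover of an arbitrary mechanism to leader, appeals to a perturbation analysis of a nonlinear program to make the backups uniform, and implements the uniform profile by a calibrated shared prize.

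**Our Work.** We replace the first two stages by a formula for $k$ and $q$, and the third by a one-line recurrence. The entire proof is in Appendices A.1–A.3 and takes about a page. Its only outside ingredient is Bernoulli's inequality.

### 1.1 Summary of results

**Our contribution is a simpler proof that, for unit proving costs and nonnegative payments, a leader with a uniform committee is optimal up to an additive 1 (Theorem 3.7).** The proof covers every positive penalty and all positive numbers of honest and adversarial provers.

Section 2 recalls the model. Section 3 begins with a lower bound from two attacks, as in [2] (Lemma 3.2). A *rollover rule* attains this bound for every profile that has a leader, whether or not the backups are uniform (Lemma 3.5). The theorem follows by rounding an arbitrary profile to a leader and a uniform committee.

The same rule gives the logarithmic upper bound on the loss from [2] for finitely many provers, with or without stake (Corollary 3.8). Section 4 compares the two proofs of the theorem.

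### 1.2 Related work

The model and the theorem are due to Bahrani et al. [2], and we know of no other proof of the theorem. We keep two of their ideas. One is to bound the loss using an obedient attacker and a silent attacker. The other is to pay a fixed total when the leader delivers and nothing otherwise.

Dividing a fixed prize among independently active players is well studied. Suppose player $i$ requests an item with probability $s_i$. The fair contention resolution scheme of Feige and Vondrák [3] awards it to each requester with conditional probability $(1-\prod_i(1-s_i))/\sum_i s_i$. When $s_1=1$, multiplying their allocation probabilities by $\sum_i s_i$ gives another way to obtain the payments we need. The existence of such payments is thus not new. The rollover rule uses the leader to make the construction and its verification immediate.

Goel and Hann-Caruthers [4] characterize the interior effort profiles that can be implemented by dividing a fixed budget among successful agents with strictly convex costs. Alaei et al. [1] implement single-item interim allocations by passing a token along a line of agents. Our rule has a similar sequential form, and borrows the rollover from lottery jackpots. None of these results is used in our proof.

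## 2 Model

We use the model of [2].

**Setup.** There are $n=a+h$ provers, of whom $h\ge1$ are honest and $a\ge1$ are adversarial. Producing a proof costs $1$. We write $d_i=1$ if prover $i$ delivers and $d_i=0$ otherwise. The protocol suffers a penalty $C>0$ if nobody delivers.

**Design space.** A mechanism consists of a payment rule $p:\{0,1\}^n\to\mathbb R_{\ge0}^n$ and a profile $\mathbf s\in[0,1]^n$. The profile asks each prover $i$ to deliver independently with probability $s_i$. We call it *sorted* if $s_1\ge\dots\ge s_n$, which can always be arranged by relabeling.

**Prover incentives and protocol evaluation.** Prover $i$ has payoff $p_i(\mathbf d)-d_i$. The rule $p$ *implements* $\mathbf s$ if $\mathbf s$ is a mixed Nash equilibrium for these payoffs. The adversary sees the mechanism, but not the honest provers' coins. It chooses a set $A$ of $a$ provers and their actions $\mathbf d_A$. The remaining set $H$ follows $\mathbf s$.

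**Definition 2.1 (Loss).** The loss of a mechanism is
$$
\ell(p,\mathbf s):=\max_{|A|=a,\ \mathbf d_A}\ \mathbb E_{\mathbf d_H\sim \mathbf s_H}\Big[\sum_{i=1}^n p_i(\mathbf d)+C\prod_{i=1}^n(1-d_i)\Big].
$$

The protocol wants to minimize the loss over all pairs in which $p$ implements $\mathbf s$.

## 3 Results

The most obvious payment rule shows what has to be controlled.

**Example 3.1 (Reimbursement).** The rule $p_i(\mathbf d)=d_i$ makes every prover indifferent, so it implements every profile. In equilibrium it pays $\sum_i s_i$ on average. However, the adversary can force a bill of at least $a$ by having all of its provers deliver.

We would like to pay $\sum_i s_i$ in the worst case too. The next lemma, a weaker form of [2, Lem. 3.4], shows that one cannot hope for less. Proof in Appendix A.1.

**Lemma 3.2 (Lower bound from two attacks).** *If $p$ implements a sorted profile $\mathbf s$, then*
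$$
\ell(p,\mathbf s)\ \ge\ G(\mathbf s):=\max\Big\{\sum_{i=1}^n s_i,\ \ C\prod_{i>a}(1-s_i)\Big\}.
$$

Our target is the class of profiles in [2, Def. 3.6].

**Definition 3.3 (Designated uniform committee).** A profile is a *designated uniform committee* if, for some $k\le n-1$ and $q\in(0,1)$, it has the form
$$
[\,1,\underbrace{q,\dots,q}_{k},0,\dots,0\,].
$$

### 3.1 Designated equilibria

Suppose $s_1=1$. If the leader does not deliver, nobody is paid. Otherwise, put one unit in a pot and pass it along provers $2,\dots,n$. Prover $i$ empties the pot if it delivered. In either case, the protocol then adds $s_i$ and passes the pot on. The leader keeps what is left at the end.

**Definition 3.4 (Rollover rule).** For a profile with $s_1=1$, let
$$
b_1:=1,\qquad b_i:=(1-d_i)\,b_{i-1}+s_i\quad(2\le i\le n). \tag{1}
$$
The *rollover rule* pays $p_1(\mathbf d):=d_1b_n$, and $p_i(\mathbf d):=d_1d_i\,b_{i-1}$ for $i\ge2$.

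**Lemma 3.5 (The rollover rule attains the lower bound).** *For every sorted profile $\mathbf s$ with $s_1=1$, the rollover rule $p$ is nonnegative, implements $\mathbf s$, and has $\ell(p,\mathbf s)=G(\mathbf s)$.*

Proof in Appendix A.2.

**Example 3.6 (Three provers).** For $\mathbf s=[1,\frac12,\frac12]$, the payments when the leader delivers are as follows.

| $(d_2,d_3)$ | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|
| $(0,0)$ | $2$ | $0$ | $0$ |
| $(1,0)$ | $1$ | $1$ | $0$ |
| $(0,1)$ | $1/2$ | $0$ | $3/2$ |
| $(1,1)$ | $1/2$ | $1$ | $1/2$ |

Every row sums to $2$, and each prover averages $1$ over the rows in which it delivers.

The two lemmas reduce the main theorem to an inequality about $G$. Proof in Appendix A.3.

**Theorem 3.7 (Additive-one guarantee [2, Thm. 3.11]).** *Let $a,h\ge1$ and $C>0$, and let a nonnegative payment rule $p$ implement $\mathbf s$. Then some nonnegative rule $p'$ implements a designated uniform committee $\mathbf s'$ with*
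$$
\ell(p',\mathbf s')\le \ell(p,\mathbf s)+1.
$$

*Remark 1 (Why one unit suffices).* Sort $\mathbf s$, and suppose $q=s_{a+1}$ lies in $(0,1)$. Lower the first $a$ entries to $q$, and repack the remaining mass into entries of size $q$, rounding the last one up. This does not make a liveness fault more likely under the silent attack, and it adds at most $q$ to the sum. Raising the first entry from $q$ to $1$ adds $1-q$. A single unit therefore pays for both the uniformity and the leader.

### 3.2 Protocol loss scaling and negative payments

In this subsection only, each prover may post a stake of $B/n$, so that payments as low as $-B/n$ are allowed. The case $B=0$ is the model above.

**Corollary 3.8 (Logarithmic loss).** *Let $\tau=h/n$ and $0\le B<C-1$. With aggregate stake $B$, some designated uniform committee can be implemented with loss at most*
$$
1+\frac1\tau\ln\frac{C}{B+1}.
$$

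Proof in Appendix A.4. Within this range of $B$, the bound is $O(\log C/\tau)$ for constant $B$, it is $O(\log\log C/\tau)$ for $B=\Theta(C/\operatorname{polylog}C)$, and it is $O(1/\tau)$ for $B=\Theta(C)$. These are the three regimes of [2, Lems. 3.24 and 3.29], derived there from a continuous limit and the Lambert $W$ function.

## 4 Discussion

The table compares the two routes to Theorem 3.7.

| Step | In [2] | Here |
|---|---|---|
| Lower bound | Two attacks (Lem. 3.4) | The same attacks |
| Creating a leader | Average the old payments over one prover's action (proof of Thm. 3.11) | Part of the rounding; the old payments are discarded |
| Making the backups uniform | Equality of two branches at a minimizer (Lem. 3.5), then perturbations on the constraint surface (Lem. 3.8, invoked for this purpose in Sec. 4) | One ceiling and Bernoulli's inequality |
| Paying the committee | A shared prize and a correction for the leader, checked by a binomial expectation (Lem. 3.10) | The identity $(1-s_i)\cdot1+s_i=1$ |

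*Remark 2 (Two readings of "designated").* The proof printed for [2, Thm. 3.11] ends at the profile $[1,s_2,\dots,s_n]$, whose backups need not be uniform. Theorem 3.7 is the stronger statement announced in [2, Sec. 1.1] and used in that paper's recommendations. The weaker statement is immediate from Lemmas 3.2 and 3.5, since raising $s_1$ to $1$ raises $G$ by at most $1-s_1$.

*Remark 3 (The fixed total).* That printed proof asserts that its averaged rule always pays a total of $0$ or $\sum_i s_i'$. Averaging does not ensure this: it turns Example 3.1 into $p_i'(\mathbf d)=d_1d_i$, whose total depends on the number of deliveries. The slip can be repaired by simulating attacks on the new rule against the old one. The repaired argument still yields only the weaker statement, with payments that depend on the original rule.

We neither use nor reprove the classification of minimizers in [2], or its analysis of symmetric mechanisms and transition points.

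### 4.1 Recommendations to practitioners

*Remark 4.* **The payments take one pass to compute.** The rollover rule needs only additions and resets. Its order is an order on identities, fixed in advance, so payments depend on who delivered and not on when. Without stake, every prover is indifferent between its two actions. This meets the model's definition of implementation, and we make no claim that the equilibrium is unique.

## 5 Conclusion

Once a profile has a leader, a rolling pot fixes the total payment, and the least achievable loss is the larger of a sum and a product. Every profile can be rounded to a leader and a uniform committee while raising this quantity by at most one. Together with the lower bound from two attacks, these facts prove the additive-one guarantee.

## A Section 3 Appendices

### A.1 Proof of Lemma 3.2

**Lemma (Lower bound from two attacks).** *If $p$ implements a sorted profile $\mathbf s$, then $\ell(p,\mathbf s)\ge G(\mathbf s)$.*

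*Proof.* Not delivering gives a nonnegative payoff, so in equilibrium $\mathbb E[p_i(\mathbf d)]\ge s_i$ for every $i$. Take $A=\{1,\dots,a\}$. The maximum over $\mathbf d_A$ is at least the average over $\mathbf d_A\sim\mathbf s_A$, so $\ell(p,\mathbf s)\ge\sum_i s_i$. Since payments are nonnegative, the choice $\mathbf d_A=\mathbf 0$ gives $\ell(p,\mathbf s)\ge C\prod_{i>a}(1-s_i)$. ∎

### A.2 Proof of Lemma 3.5

**Lemma (The rollover rule attains the lower bound).** *For sorted $\mathbf s$ with $s_1=1$, the rollover rule is nonnegative, implements $\mathbf s$, and has loss $G(\mathbf s)$.*

*Proof.* By (1), each $b_i$ is nonnegative and depends only on $d_2,\dots,d_i$. Under $\mathbf s$, independence and induction give
$$
\mathbb E[b_i]=(1-s_i)\cdot1+s_i=1.
$$
So the pot offered to each prover has mean $1$ and does not depend on that prover's action. When the others follow $\mathbf s$, both actions have expected payoff $0$. Hence the rule implements $\mathbf s$.

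Now fix an attack. If the leader is honest, or is corrupted and delivers, there is no penalty. Everything put into the pot is paid out, so the cost is exactly $\sum_i s_i$. Otherwise nobody is paid, and the expected cost is at most
$$
C\prod_{i\in H}(1-s_i)\le C\prod_{i>a}(1-s_i),
$$
because $\mathbf s$ is sorted. The loss is therefore at most $G(\mathbf s)$, and Lemma 3.2 gives equality. ∎

### A.3 Proof of Theorem 3.7

**Theorem (Additive-one guarantee).** *If $p\ge0$ implements $\mathbf s$, then some $p'\ge0$ implements a designated uniform committee $\mathbf s'$ with $\ell(p',\mathbf s')\le\ell(p,\mathbf s)+1$.*

*Proof.* Sort $\mathbf s$. For $m\in\{1,\dots,h\}$ and $q\in(0,1)$, consider a leader with $k=a+m-1$ backups of probability $q$. By Lemma 3.5, the rollover rule implements this profile with loss $\max\{1+kq,\ C(1-q)^m\}$. By Lemma 3.2, it suffices to find $m$ and $q$ with
$$
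(a+m-1)\,q\le G(\mathbf s)\qquad\text{and}\qquad C(1-q)^m\le G(\mathbf s). \tag{2}
$$

If $0<s_{a+1}<1$, take
$$
q:=s_{a+1},\qquad m:=\Big\lceil \sum_{i>a}\frac{s_i}{q}\Big\rceil .
$$
The $h$ summands lie in $[0,1]$ and the first equals $1$, so $1\le m\le h$. Since $s_i\ge q$ for $i\le a$,
$$
aq+(m-1)q\ \le\ \sum_{i\le a}s_i+\sum_{i>a}s_i\ \le\ G(\mathbf s).
$$
Bernoulli's inequality, $(1-q)^x\le1-qx$ for $x\in[0,1]$, gives
$$
C(1-q)^m\ \le\ C\prod_{i>a}(1-q)^{s_i/q}\ \le\ C\prod_{i>a}(1-s_i)\ \le\ G(\mathbf s).
$$

If $s_{a+1}=0$ then $G(\mathbf s)\ge C$, and if $s_{a+1}=1$ then $G(\mathbf s)\ge a$. In both cases take $m:=1$ and $q:=C/(a+C)$. Both left-hand sides in (2) then equal $aC/(a+C)\le\min\{a,C\}\le G(\mathbf s)$. ∎

### A.4 Proof of Corollary 3.8

**Corollary (Logarithmic loss).** *With aggregate stake $0\le B<C-1$, some designated uniform committee can be implemented with loss at most $1+\frac1\tau\ln\frac{C}{B+1}$.*

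*Proof.* Take $k=n-1$ and
$$
q:=1-\Big(\frac{B+1}{C}\Big)^{1/h}\in(0,1).
$$
Since $1-e^{-x}\le x$, we have $q\le\frac1h\ln\frac{C}{B+1}$. Use the rollover rule, and also charge every prover $B/n$ when $d_1=0$. This can only strengthen the leader's incentive to deliver. It does not affect the backups' incentives, because $d_1=1$ in equilibrium.

If the leader delivers, the cost is $1+(n-1)q\le1+\frac1\tau\ln\frac{C}{B+1}$. Otherwise all $h$ honest provers are backups, and the expected cost is at most $C(1-q)^h-B=1$. ∎
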